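# A short proof of the scalarization theorem for generalized solutions of vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary mapping from a weakly sequentially compact set into the dual of a separable Banach space, ordered by the dual of a convex cone with non-empty algebraic interior. A theorem of Kogut, Manzo and Nechay asserts that minimizers of the lower semicontinuous envelopes of weighted sums with quasi-interior weights are generalized solutions of the vector problem. We give a short, self-contained proof under their convention that these envelopes are real-valued. The convention is essential: if the value $-\infty$ is admitted, the assertion is false already in the plane. For that case we determine which image sets guarantee the conclusion.

**Key words.** Vector optimization, generalized solutions, weighted sum, lower semicontinuous envelope, uniform boundedness principle.

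## 1. Introduction

The purpose of this note is to give a simple proof of the main result of Kogut, Manzo and Nechay [4, Theorem 4]. It is classical that minimizing a strictly positive weighted sum $f_\lambda=\langle f,\lambda\rangle$ yields a minimal value of a vector-valued mapping $f$ (see [3]). Without semicontinuity, the weighted sum may have no minimizer. The theorem in question replaces it by its lower semicontinuous envelope and asserts that
$$
\bigcup_{\lambda\in K^\sharp}\operatorname*{Argmin}_{x\in X_\partial}\ \mathrm{sc}^-_\sigma f_\lambda(x)\ \subseteq\ \mathrm{GenEff}_{\sigma,\tau}(X_\partial;f;\Lambda). \tag{1.1}
$$
The notation and assumptions are recalled below.

One point of interpretation matters. In [4, Section 5] the envelopes are introduced as functionals $X_\partial\to\mathbb R$, although their finiteness is not listed again in the theorem. We take this definition literally, for all the weights occurring in (1.1), and prove the theorem with no further assumption. If the envelopes may take the value $-\infty$, then (1.1) is false (Example 1). Proposition 1 gives a sharp substitute for that reading.

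The difficulty is to show that the values of $f$ along a minimizing sequence have a weak-∗ convergent subsequence. The argument in [4], the only earlier one known to us, goes through reproducing cones and normality of the dual order. On the way it infers $y<_\Lambda\hat y$ from $\langle y,\lambda\rangle<\langle\hat y,\lambda\rangle$. This fails for $\Lambda=\mathbb R^2_+$, $\lambda=(1,1)$, $y=(1,-2)$, $\hat y=0$. It then uses, without proof, that a non-minimal point of the closed image is dominated by a minimal one, and that the latter is the limit of a sequence of values.

Our proof needs none of these steps. We perturb the weight: lower bounds for the sums $f_{\lambda+\mu}$, $\mu\in K$, give compactness through the uniform boundedness principle. Minimality of the limit is then read off from a closed half-space.

The ingredients are classical. The perturbation is a form of the Moreau–Rockafellar link between bounded level sets and the domain of the conjugate function [5], combined with the usual normalization to a recession direction. The half-space argument is that of [4, Theorem 2]. Lemma 1 is due in substance to Whitley [6] and Cohen [1]. Sets on which all positive functionals are bounded below, a condition close to (3.1) below, have recently been studied by Durea and Stamate [2].

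## 2. Notation and Preliminaries

All spaces are real. Let $X$ be a Banach space with its weak topology $\sigma$. Let $V$ be a separable Banach space, and let $Y=V^*$ carry the weak-∗ topology $\tau$. For a convex cone $K\subset V$ put
$$
\Lambda=K^*=\{y\in Y:\ \langle y,\mu\rangle\ge0\ \ \forall\mu\in K\},\qquad
K^\sharp=\{\lambda\in K:\ \langle b,\lambda\rangle>0\ \ \forall b\in\Lambda\setminus\{0\}\}.
$$
These definitions give
$$
K^\sharp+K\subseteq K^\sharp. \tag{2.1}
$$
The algebraic interior $\operatorname{cor}K$ consists of those $e\in K$ such that, for each $v\in V$, we have $e\pm\varepsilon v\in K$ for some $\varepsilon>0$. The cone $K$ need not be closed.

Throughout, $X_\partial\subset X$ is non-empty and sequentially $\sigma$-compact, and $f:X_\partial\to Y$ is a mapping.

**Definition 1** (see [4]). A point $\xi$ of a set $S\subset Y$ is *minimal* if no $y\in S$ satisfies $\xi-y\in\Lambda\setminus\{0\}$. The set of such points is denoted by $\mathrm{Min}_\Lambda S$.

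**Definition 2** (see [4]). A point $x^*\in X_\partial$ is a *$(\sigma,\tau)$-generalized solution* if there are $x_k\in X_\partial$ and $\xi\in\mathrm{Min}_\Lambda(\mathrm{cl}_\tau f(X_\partial))$ such that $x_k\xrightarrow{\sigma}x^*$ and $f(x_k)\xrightarrow{\tau}\xi$. These points form the set $\mathrm{GenEff}_{\sigma,\tau}(X_\partial;f;\Lambda)$.

We use two textbook facts about $Y$. A sequence that is bounded at each $v\in V$ is norm bounded (Banach–Steinhaus). A norm bounded sequence has a $\tau$-convergent subsequence (Banach–Alaoglu, since $V$ is separable).

Since $\sigma$ need not be metrizable, we also need the following known fact, which is used tacitly in [4]. We include its proof for completeness.

**Lemma 1** (cf. [1, 6]). *Let $A_k\subset X_\partial$ and $x^*\in\mathrm{cl}_\sigma A_k$ for all $k\in\mathbb N$. Then there are $x_k\in A_k$ such that a subsequence of $\{x_k\}$ converges weakly to $x^*$.*

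*Proof.* After a translation, $x^*=0$. Choose inductively points $x_k\in A_k$ and finite subsets $\emptyset=F_0\subset F_1\subset\cdots$ of the unit ball of $X^*$ such that
$$
|\varphi(x_k)|<1/k\quad(\varphi\in F_{k-1}),\qquad
\|u\|\le2\max_{\varphi\in F_k}|\varphi(u)|\quad(u\in\operatorname{span}\{x_1,\dots,x_k\}).
$$
The first choice is possible because $0\in\mathrm{cl}_\sigma A_k$. The second is possible by the Hahn–Banach theorem and the compactness of finite-dimensional spheres.

A subsequence of $\{x_k\}$ has a weak limit $x$, and every $\varphi\in F=\bigcup_kF_k$ vanishes at $x$. Moreover, $x$ lies in the norm closed span of the $x_k$, where $\|u\|\le2\sup_{\varphi\in F}|\varphi(u)|$ holds by continuity. Hence $x=0$. ∎

## 3. Weighted sums and their envelopes

For $\lambda\in K$ write
$$
f_\lambda(x)=\langle f(x),\lambda\rangle,\qquad m(\lambda)=\inf_{x\in X_\partial}f_\lambda(x).
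$$

**Definition 3** (see [4]). The *envelope* $\mathrm{sc}^-_\sigma f_\lambda:X_\partial\to\mathbb R$ is the greatest lower $\sigma$-semicontinuous functional that does not exceed $f_\lambda$.

A real-valued lower semicontinuous functional on a sequentially compact set is bounded below. So, when the envelopes in (1.1) are real-valued,
$$
m(\lambda)>-\infty\qquad\forall\lambda\in K^\sharp. \tag{3.1}
$$

Condition (3.1) does not force $f$ to be bounded below in the order of $Y$. For instance, with $K=\Lambda=\mathbb R^2_+$, it holds for the mapping on $[0,1]$ given by $f(0)=0$ and $f(x)=(x^{-2},-x^{-1})$ for $x>0$.

The next example shows that finiteness of the envelope for a single weight is not enough.

**Example 1.** Let $X_\partial=[0,1]\subset\mathbb R$, $V=Y=\mathbb R^2$, $K=\Lambda=\mathbb R^2_+$, and
$$
f(0)=(1,0),\qquad f(x)=(1/x,-1/x)\quad(0<x\le1).
$$
For $\lambda=(1,1)\in K^\sharp$ we have $f_\lambda=0$ on $(0,1]$ and $f_\lambda(0)=1$. Thus $\mathrm{sc}^-_\sigma f_\lambda\equiv0$, and $0$ is a minimizer of the envelope.

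If $x_k\to0$ and $f(x_k)$ converges, then $x_k=0$ for all large $k$, so the limit is $(1,0)$. This point is dominated by $f(1)=(1,-1)$. Therefore $0$ is not a generalized solution.

Here $f_{(1,2)}(x)=-1/x$ for $x>0$, so the weight $(1,2)$ has no real-valued envelope. All the other assumptions of Theorem 1 below are satisfied. Hence (1.1) is false if envelopes with the value $-\infty$ are admitted.

## 4. Generalized solutions via scalarization

We can now prove [4, Theorem 4].

**Theorem 1.** *Let $X$ be a reflexive Banach space with the weak topology $\sigma$, and let $V$ be a separable Banach space. Let $Y=V^*$ have the weak-∗ topology $\tau$ and be ordered by $\Lambda=K^*$, where $K\subset V$ is a pointed convex cone with $\operatorname{cor}K\ne\emptyset$. Let $X_\partial\subset X$ be non-empty and sequentially $\sigma$-compact. Let $f:X_\partial\to Y$ be any mapping whose envelopes $\mathrm{sc}^-_\sigma f_\lambda$, $\lambda\in K^\sharp$, are real-valued, as in Definition 3. Then the inclusion (1.1) holds.*

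*Proof.* Fix $\lambda\in K^\sharp$ and a minimizer $x^*$ of $\mathrm{sc}^-_\sigma f_\lambda$. Put $m=m(\lambda)$, which is finite by (3.1).

*Step 1. A minimizing sequence converges to $x^*$.* Let $A_k=\{x\in X_\partial: f_\lambda(x)<m+1/k\}$. The functional equal to $m$ on $X_\partial\cap\mathrm{cl}_\sigma A_k$ and to $m+1/k$ elsewhere is a lower semicontinuous minorant of $f_\lambda$. Its value at $x^*$ is therefore at most $\mathrm{sc}^-_\sigma f_\lambda(x^*)\le m$, so $x^*\in\mathrm{cl}_\sigma A_k$. Lemma 1 now gives, after relabelling, points $x_k\in X_\partial$ with
$$
x_k\xrightarrow{\sigma}x^*,\qquad \langle y_k,\lambda\rangle\to m,\qquad\text{where } y_k=f(x_k).
$$

*Step 2. A subsequence of $\{y_k\}$ is $\tau$-convergent.* For $\mu\in K$ we have $\langle y_k,\mu\rangle\ge m(\lambda+\mu)-\langle y_k,\lambda\rangle$. By (2.1) and (3.1),
$$
\inf_k\,\langle y_k,\mu\rangle>-\infty\qquad\forall\mu\in K. \tag{4.1}
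$$
Fix $e\in\operatorname{cor}K$ and set
$$
t_k=\frac1{1+|\langle y_k,e\rangle|}\in(0,1],\qquad z_k=t_ky_k,
$$
so that $|\langle z_k,e\rangle|=1-t_k$. Given $v\in V$, take $\varepsilon>0$ with $e\pm\varepsilon v\in K$. By (4.1), both sequences
$$
\pm\varepsilon\langle z_k,v\rangle=t_k\langle y_k,e\pm\varepsilon v\rangle-\langle z_k,e\rangle
$$
are bounded below. Thus $\{z_k\}$ is bounded at every $v$, and hence in norm. Passing to a subsequence, we get $z_k\xrightarrow{\tau}z$ and $t_k\to t\in[0,1]$.

Suppose that $t=0$. Then $z\in\Lambda$ by (4.1), and $\langle z,\lambda\rangle=tm=0$. Since $\lambda\in K^\sharp$, this forces $z=0$, contrary to $|\langle z,e\rangle|=1-t=1$. So $t>0$ and $y_k\xrightarrow{\tau}\xi:=z/t$.

*Step 3. The limit is minimal.* We have $\xi\in\mathrm{cl}_\tau f(X_\partial)$ and $\langle\xi,\lambda\rangle=m$. The $\tau$-closed half-space $\{y:\langle y,\lambda\rangle\ge m\}$ contains $f(X_\partial)$, and hence its closure. On the other hand, $\xi-y\in\Lambda\setminus\{0\}$ implies $\langle y,\lambda\rangle<m$. Therefore $\xi\in\mathrm{Min}_\Lambda(\mathrm{cl}_\tau f(X_\partial))$, and $x^*$ is a generalized solution. ∎

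**Remark 1.** The proof uses neither the reflexivity of $X$ nor the pointedness of $K$. It applies word for word if semicontinuity in Definition 3 is understood sequentially.

**Remark 2.** Under the assumptions of Theorem 1, generalized solutions exist. Indeed, let $e\in\operatorname{cor}K$, and let $b\in\Lambda$ satisfy $\langle b,e\rangle=0$. Testing $b$ on $e\pm\varepsilon v$ gives $b=0$, so $e\in K^\sharp$. The envelope $\mathrm{sc}^-_\sigma f_e$ attains its minimum on $X_\partial$ by sequential compactness.

We conclude with what remains true when envelopes take values in $\mathbb R\cup\{-\infty\}$. A *$\lambda$-slice* of $S\subset Y$ is a non-empty set of the form $\{y\in S:\langle y,\lambda\rangle<c\}$ with $c\in\mathbb R$.

**Proposition 1.** *In the setting of Section 2, let $\lambda\in K^\sharp$, let $S\subset Y$ be non-empty, and allow envelopes to take the value $-\infty$. The following are equivalent:*

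1. *For every choice of $X$, $X_\partial$ and $f$ with $f(X_\partial)=S$, each minimizer of $\mathrm{sc}^-_\sigma f_\lambda$ is a generalized solution.*
2. *Either $S$ has a norm bounded $\lambda$-slice, or $S\subseteq\mathrm{Min}_\Lambda(\mathrm{cl}_\tau S)$.*

*Proof.* Assume 2. If $S\subseteq\mathrm{Min}_\Lambda(\mathrm{cl}_\tau S)$, constant sequences show that every point of $X_\partial$ is a generalized solution. If $S$ has a bounded $\lambda$-slice, then $m(\lambda)$ is finite and Step 1 applies. The values $y_k$ eventually lie in that slice, so they have a $\tau$-convergent subsequence, and Step 3 gives assertion 1.

Now assume that 2 fails. Choose $s\in S\setminus\mathrm{Min}_\Lambda(\mathrm{cl}_\tau S)$. Since every slice is unbounded, there are $y_j\in S$ with
$$
\|y_j\|\ge j,\qquad \langle y_j,\lambda\rangle\to\inf_{y\in S}\langle y,\lambda\rangle\in\mathbb R\cup\{-\infty\}.
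$$
As $V$ is separable, $S$ has at most the cardinality of the continuum. We can therefore define $f$ on $X_\partial=[0,1]$ so that it maps $(1/2,1]$ onto $S$, satisfies $f(1/j)=y_j$ for $j\ge2$, and equals $s$ elsewhere.

Then $\mathrm{sc}^-_\sigma f_\lambda(0)\le\lim_j f_\lambda(1/j)=m(\lambda)$, so $0$ minimizes the envelope. If $x_k\to0$ and $\{f(x_k)\}$ is $\tau$-convergent, then $\{f(x_k)\}$ is norm bounded, and so $f(x_k)=s$ for all large $k$. Since $s$ is not minimal in $\mathrm{cl}_\tau S$, the point $0$ is not a generalized solution, and assertion 1 fails. ∎
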